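\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ta}{\tilde a}
\newcommand{\tb}{\tilde b}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{I-Divergence Alternating Minimization Need Not Converge for Infinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the alternating minimization algorithm for Nonnegative Matrix Factorization in I-divergence. Finesso and Spreij state that, for finite matrices, the factors converge as long as no component vanishes. Their argument makes no use of the size of the matrix. We show that the statement fails for countably infinite matrices, already for inner size two. For a suitable strictly positive probability matrix of finite entropy, we start the algorithm from a sufficiently small perturbation of the independence model, in any bounded direction outside one hyperplane. The product of the factors then converges to the unique best approximation. Yet every optimal factorization, up to the order of the two components, is a limit point of the factors. For finite matrices it follows that the length of a trajectory cannot be bounded in terms of the inner size and the initial divergence.
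\end{abstract}

\section{Introduction}

Approximate Nonnegative Matrix Factorization (NMF) asks for a product $Q_-Q_+$ of nonnegative matrices, of given inner size $k$, that is closest in I-divergence to a given matrix $P$. Multiplicative updates for this problem were proposed in~\cite{ls}. Their simultaneous version is the EM algorithm for a latent class model~\cite{hofmann}. Finesso and Spreij~\cite{fs} derived it as an alternating minimization in the sense of~\cite{ct} and computed the gain of one iteration. Their Theorem~6.1 states that the left factors $Q_-^t$ and the tensors $\bQ^t(ilj)=Q^t_-(il)Q^t_+(lj)$ converge from every positive initial value.

The proof in~\cite{fs} shows that the squared Hellinger distances between consecutive tensors are summable, and infers that the tensors form a Cauchy sequence. Square summability does not suffice for this. One may still hope for a repair from the information geometry of the algorithm, which is the same for finite and for countable index sets. In this paper we show that no repair of that generality exists. We construct an infinite matrix, with $k=2$, on which the algorithm attains the global minimum in the limit, while its factors accumulate at every point of a two-dimensional set of minimizers. This happens from a customary initial value, namely two identical components with a sufficiently small random perturbation. The statement of~\cite{fs} for finite matrices is not contradicted, but any proof of it must use finiteness.

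Convergence of EM iterates has been studied in~\cite{wu,vaida} and, under definability assumptions, in~\cite{noll}, where the possible kinds of failure are also discussed. Continua of limit points are known for generalized EM sequences~\cite{boyles} and for gradient descent on specially designed smooth functions~\cite{ama}. Alternating projections in Hilbert space can fail to converge in norm~\cite{hundal}. We know of no earlier example for the algorithm of~\cite{fs}. Here the model and both minimization steps are prescribed, so only the data can be designed, and the iterates stay in a norm compact set. For the geometry of the set of factorizations of a finite matrix, and of the fixed points of the algorithm, see~\cite{msv,krs}.

Section~\ref{sec:prel} states the result. In section~\ref{sec:constr} we construct the matrix and prove the basic inequalities. Section~\ref{sec:init} follows the algorithm through its initial phase, and section~\ref{sec:best} determines the minimizers. The limit points are found in section~\ref{sec:conv}. In section~\ref{sec:finite} we return to finite matrices.

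\section{Preliminaries and main result}\label{sec:prel}

Let $P$ be a strictly positive probability matrix with finite or countable index sets, and let $p$ and $q$ be its marginals. A {\em factorization} is a pair of nonnegative matrices $Q_-(il)$, $Q_+(lj)$, $l=1,2$, where $Q_-$ has total mass one and $Q_+$ is row stochastic. We write $\bQ(ilj)=Q_-(il)Q_+(lj)$ and $Q=Q_-Q_+$. The weight of the first component is $\pi=\sum_iQ_-(i1)$. The problem is to minimize
\[
D(P||Q)=\sum_{ij}P(ij)\log\frac{P(ij)}{Q(ij)}.
\]
For inner size one the minimum is $I(P)=D(P||pq^\top)$. Convergence of matrices and tensors is understood in $\ell^1$. The algorithm of~\cite{fs} puts $\bP^t(ilj)=P(ij)\bQ^t(ilj)/Q^t(ij)$ and
\begin{equation}\label{eq:alg}
Q_-^{t+1}(il)=\sum_j\bP^t(ilj),\qquad
Q_+^{t+1}(lj)=\frac{\sum_i\bP^t(ilj)}{\sum_{ij}\bP^t(ilj)}.
\end{equation}
If $D(P||Q^t)$ is finite, the gain $g_t=D(P||Q^t)-D(P||Q^{t+1})$ satisfies
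\begin{equation}\label{eq:gain}
g_t\ge D(\bQ^{t+1}||\bQ^t)\ge\tfrac12\|\bQ^{t+1}-\bQ^t\|_1^2 .
\end{equation}
The second inequality is Pinsker's. The first is contained in~\cite[Proposition~4.1]{fs}, and it holds for countable index sets as well. Indeed, Jensen's inequality gives $g_t\ge\sum\bP^t\log(\bQ^{t+1}/\bQ^t)$. The logarithm is a function of $(i,l)$ plus a function of $(l,j)$, each with integrable negative part, and the corresponding marginals of $\bP^t$ and $\bQ^{t+1}$ agree.

For a bounded real array $Z=(Z_-(il),Z_+(lj))$ and small $\rho>0$ we use the initial value
\begin{equation}\label{eq:start}
Q^0_-(il)\propto p_i\,(1+\rho Z_-(il)),\qquad Q^0_+(lj)\propto q_j\,(1+\rho Z_+(lj)),
\end{equation}
normalized to be a factorization.

\begin{thm}\label{thm:main}
For every $\eps\in(0,\frac12)$ there are a strictly positive probability matrix $P$ on $\mathbb N\times\mathbb N$ of finite entropy, and a nonzero continuous linear functional $\ell$ on the bounded arrays, such that the following holds for inner size two.
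\begin{enumerate}
\item[(i)] There is a unique best approximation $Q^*$, and $D(P||Q^*)<\eps I(P)<\eps$. Its factorizations form two disjoint sets, each homeomorphic to a closed square, which are exchanged by relabeling the components.
\end{enumerate}
If $\ell(Z)\ne0$, then for all sufficiently small $\rho>0$ the algorithm started at~(\ref{eq:start}) has these properties.
\begin{enumerate}
\item[(ii)] $Q^t\to Q^*$ and $D(P||Q^t)\to D(P||Q^*)$.
\item[(iii)] The set of limit points of $(Q^t_-,Q^t_+)$ is the whole of one of the two sets in (i).
\item[(iv)] The weights $\pi^t$ stay bounded away from $0$ and $1$, but $\liminf\pi^t<\eps$ and $\limsup\pi^t>1-\eps$.
\end{enumerate}
If the entries of $Z$ are independent and uniform on $[-1,1]$, then $\ell(Z)\neq0$ almost surely.
\end{thm}

The proof is completed in section~\ref{sec:conv}. Note that, given (i) and (ii), the limit set could not be larger. The steps tend to zero by~(\ref{eq:gain}), so the iterates cannot keep passing from one square to the other.

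\section{Construction of the matrix}\label{sec:constr}

Almost all the mass of $P$ lies in a $2\times2$ core, which has a two-parameter family of exact factorizations. A row or column of tiny mass can move the algorithm along this family if it acts long enough. We call it a pusher. Each pusher is switched off by the last member of a long chain of bistable pairs, the dominoes, after which lighter pushers take over. The chain is a version of front propagation in bistable lattices~\cite{keener}, with geometrically increasing masses as in the domino amplifier of~\cite{whitehead}.

\subsection{Setup}

Put $r=\eps$, $\theta=r/4$ and $\kappa=r^2(1+r)$. Three parameters $\delta,\eta,\mu$ will be chosen sufficiently small, in this order, with $\mu\le\eta\le1$. Constants in terms $O(\delta^m)$ depend on $r$ only. Until section~\ref{sec:conv}, all other constants depend on $r$ and $\delta$ only, unless stated otherwise. Let
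\begin{gather*}
h=9(1+r)\delta,\qquad d=\theta\kappa\delta^2,\\
\lambda_1=-h-9d\delta,\qquad \lambda_s=-h+27d\delta\quad(s\ge2),\\
\nu_n=2^{-2^n},\qquad N_0=1,\qquad N_n=2N_{n-1}^2\,\nu_n^{-2/\nu_n^4}.
\end{gather*}
We define a matrix $V$. The {\em core} consists of two rows and two columns, labeled $+$ and $-$. Its entries are $(1+r)/4$ for equal labels and $(1-r)/4$ for different labels.

Every other row $i$ has a sign, a mass $m_i$, and weights on a few columns. Its {\em principal entries} are $m_i$ times these weights. Columns are described in the same way. We list the positive rows and columns. The negative ones are obtained by exchanging $+$ with $-$ and positive with negative.

\medskip\noindent{\em Anchors.} There is one positive anchor row and one positive anchor column. Each has mass $\mu$ and weights $(1\pm rh)/2$ on the core labels $\pm$.

\medskip\noindent{\em Dominoes.} For each {\em stage} $n\ge1$ there is a positive chain of dominoes $s=1,\dots,N_n$. Domino $s$ consists of a row and a column, both of mass $\mu^22^{-n}(4/5)^{N_n-s}$ and both with the following weights.
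\[
\begin{array}{c|c|c|c|c}
\text{core }\pm&\text{positive anchor}&\text{domino }s&\text{domino }s-1&\text{domino }s+1\\ \hline
(1\pm\lambda_s)/2&1&r(1+h^2)&4d&5d
\end{array}
\]
For $s=1$ the weight $4d$ is omitted. For $s=N_n$ the weight $5d$ is added to the weight on domino $s$ itself. Since consecutive masses have ratio $5/4$, the prescriptions for rows and columns agree.

\medskip\noindent{\em Pushers.} Each stage has one positive pusher row and one positive pusher column, of mass $\mu^3\nu_n$. A pusher has a parameter $\beta$. Its weights are $\delta(9+\beta)$ on $+$, $\delta\beta$ on $-$, and $1$ on the last domino of the positive chain of its stage. Counting both signs, a stage has four pushers. We choose their parameters so that, as $n$ varies, the quadruples are dense in $(0,11/r]^4$.

\medskip
Entries not mentioned so far are zero. Finally we add $m_i^2m_j^2$ to every entry whose row and column are both outside the core, and we normalize $V$ to a probability matrix $P$. It is strictly positive.

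The conditional law $P(j|i)=P(ij)/p_i$ of any row differs in total variation by $O(\mu)$ from its normalized weights, which for a core row are $(1\pm r)/2$. For the dominoes of stage $n$ the difference also tends to zero as $n\to\infty$. The same holds for columns.

Since $\sum\sqrt{m_i}=O(\sqrt\mu)$, the entropies $H(p)$ and $H(q)$ tend to $\log 2$ as $\mu\to0$. In particular $H(P)$ is finite. Fatou's lemma, applied to $I(P)$ and to $H(P)=H(p)+H(q)-I(P)$, gives
\begin{equation}\label{eq:I}
I(P)\to I(P_0)\in(0,\log2)\qquad(\mu\to0),
\end{equation}
where $P_0$ is the core matrix.

All arguments below are invariant under transposition and under change of sign. We usually give them for positive rows only.

\subsection{Coordinates}

Call a factorization {\em balanced} if $Q$ has marginals $p$ and $q$. All iterates with $t\ge1$ are balanced. A balanced factorization with $0<\pi<1$ is determined by the numbers $u_i=Q_-(i1)/p_i$ and $v_j=\pi Q_+(1j)/q_j$ in $[0,1]$. They satisfy $\sum p_iu_i=\sum q_jv_j=\pi$, and
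\[
K_{ij}:=\frac{Q(ij)}{p_iq_j}=\frac{u_iv_j}{\pi}+\frac{(1-u_i)(1-v_j)}{1-\pi}=1+\frac{(u_i-\pi)(v_j-\pi)}{\pi(1-\pi)}.
\]
Denoting the next iterate by a prime, we have
\begin{equation}\label{eq:u}
u_i'=\sum_jP(j|i)\frac{u_iv_j}{\pi K_{ij}},
\end{equation}
and~(\ref{eq:gain}) implies
\begin{equation}\label{eq:step}
\sum_ip_i|u_i'-u_i|+\sum_jq_j|v_j'-v_j|\le\sqrt{2g_t}.
\end{equation}

A balanced factorization with $D(P||Q)\le\eta$ and $u_+\ge u_-$ will be called a {\em state}. In a state, Pinsker's inequality gives $K_{ij}=1\pm r+O(\sqrt\eta)$ on the core. Hence $0<\pi<1$ and
\[
(u_+-u_-)(v_+-v_-)=(4r+O(\sqrt\eta))\,\pi(1-\pi).
\]
Each factor on the left is at most $3\min(\pi,1-\pi)$. So $\pi$, $1-\pi$, $u_+-u_-$ and $v_+-v_-$ are all bounded below by a positive constant. By~(\ref{eq:step}), the successor of a state is a state.

Define $\sigma,\tau>0$ by $\sigma\tau=r\pi(1-\pi)$ and $\sigma/\tau=(u_+-u_-)/(v_+-v_-)$. The {\em coordinates} of the rows and columns are
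\[
x_i=(u_i-\pi)/\sigma,\qquad y_j=(v_j-\pi)/\tau .
\]
They are bounded, we have $K_{ij}=1+rx_iy_j$, and
\begin{equation}\label{eq:norm}
\sum p_ix_i=\sum q_jy_j=0,\qquad x_+-x_-=y_+-y_- .
\end{equation}
It follows that $x_\pm,y_\pm=\pm1+O(\sqrt\eta)$. The conditions $u_i,v_j\in[0,1]$ become $-a\le x_i\le b$ and $-\ta\le y_j\le\tb$, where
\[
a=\frac\pi\sigma,\qquad b=\frac{1-\pi}\sigma,\qquad \ta=\frac1{rb},\qquad \tb=\frac1{ra}.
\]
These four numbers therefore lie between $1-O(\sqrt\eta)$ and $1/r+O(\sqrt\eta)$. The coordinates determine the product $Q$, and the pair $(a,b)$ selects one of its factorizations. In particular $\pi=a/(a+b)$.

Let $\psi(x,y)=y/(1+rxy)$. Where the denominator is positive, $\psi$ is nonincreasing in $x$ and increasing in $y$. The {\em forces} on row $i$ and on column $j$ are
\[
F_i(z)=\sum_jP(j|i)\psi(z,y_j),\qquad \tilde F_j(z)=\sum_iP(i|j)\psi(z,x_i).
\]
When the argument is omitted it is $x_i$, respectively $y_j$. Equation~(\ref{eq:u}) becomes
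\begin{equation}\label{eq:move}
u_i'-u_i=\sigma r(x_i+a)(b-x_i)F_i,
\end{equation}
or equivalently
\begin{equation}\label{eq:mult}
\frac{u_i'}{u_i}=1+r(b-x_i)F_i,\qquad \frac{1-u_i'}{1-u_i}=1-r(x_i+a)F_i .
\end{equation}

The forces obey a conservation law. Put
\[
R_{ij}=r(x_i+a)^2\psi(x_i,y_j),\qquad S_{ij}=(1-ray_j)^2\psi(y_j,x_i).
\]
Expanding the squares and using~(\ref{eq:norm}), we find
\begin{equation}\label{eq:cons}
R_{ij}+S_{ij}=x_i+ra^2y_j,\qquad \sum_{ij}P(ij)(R_{ij}+S_{ij})=0 .
\end{equation}

\begin{lem}\label{lem:comp}
Consider a state and a level $|z|\le\frac12$. If $x_i\le z$ and $F_i(z)\le0$, then $x_i'\le z+\frac r5F_i(z)+O(\sqrt\eta)$. If $x_i\ge z$ and $F_i(z)\ge0$, then $x_i'\ge z+\frac r5F_i(z)-O(\sqrt\eta)$.
\end{lem}
\pf For fixed $v$ and $\pi$, the right side of~(\ref{eq:u}) is nondecreasing in $u_i$. In the first case we thus get $(u_i'-\pi)/\sigma\le z+r(z+a)(b-z)F_i(z)$, and $(z+a)(b-z)\ge\frac15$. By~(\ref{eq:step}), $\pi$ and $\sigma$ change by $O(\sqrt\eta)$ in one step. The second case is symmetric.\epf

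\subsection{Signs of the forces}

The {\em principal force} on a row outside the core is the sum of its listed weights times the corresponding $\psi(z,y_j)$. In a state we have $1+rzy_j\ge\frac13$ for $|z|\le\frac12$. For such $z$, the force $F_i(z)$ therefore equals the principal force divided by the total weight, up to $O(\mu)$. For a positive anchor this gives
\begin{equation}\label{eq:anchor}
F_i(z)=\frac{r(h-z)}{1-r^2z^2}+O(\sqrt\eta).
\end{equation}
We say that the anchors are {\em placed} if their coordinates are within $\eta^{1/4}$ of $\pm h$, according to their sign. By lemma~\ref{lem:comp}, the algorithm preserves this property. An inequality for a domino, or for a chain, will refer to all of its row and column coordinates.

\begin{lem}\label{lem:sign}
There is $\gamma>0$ such that the following holds in every state with placed anchors. Let $F$ be the force on the row or the column of domino $s$ in a positive chain.
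\begin{enumerate}
\item[(a)] If $\frac32\delta\le z\le\frac12$ and the chain is $\le z$, then $F(z)\le-\gamma$.
\item[(b)] If $-\frac12\le z\le-(9+\theta)\delta$ and the chain is $\ge z$, then $F(z)\ge\gamma$.
\item[(c)] If $s\ge2$, $|z|\le\theta\delta$, domino $s$ is $\ge z$ and its neighbors are $\ge-\theta\delta$, then $F(z)\ge\gamma$.
\item[(d)] If $-9\delta\le z\le\frac32\delta$, the chain is $\le\frac32\delta$, domino $s$ is $\le z$, and either $s=1$ or domino $s-1$ is $\le-9\delta$, then $F(z)\le-\gamma$.
\end{enumerate}
Now let $F$ be the force on a positive pusher.
\begin{enumerate}
\item[(e)] If the last domino of its chain is $\ge-(9+\theta)\delta$, then $F(-\frac12)\ge\gamma$. If that domino is $\le-9\delta$, then $F(\frac12)\le-\gamma$.
\end{enumerate}
\end{lem}
\pf Replacing the core coordinates by $\pm1$ and the anchor coordinates by $h$ changes the forces by $O(\eta^{1/4})$. By compactness it suffices to prove strict signs for the resulting principal forces. For a domino with $s\ge2$ the principal force is
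\begin{align*}
\Phi(z,y,y_1,y_2)={}&\frac{\lambda_s-rz}{1-r^2z^2}+\psi(z,h)+r(1+h^2)\psi(z,y)\\
&+4d\,\psi(z,y_1)+5d\,\psi(z,y_2),
\end{align*}
where $y,y_1,y_2$ belong to dominoes $s,s-1,s+1$. It increases in these three variables. For bounded $\xi,\omega_1,\omega_2$, Taylor expansion gives
\begin{gather}
\Phi(\delta\xi,\delta\xi,\delta\omega_1,\delta\omega_2)=\kappa\delta^3G(\xi,\omega_1,\omega_2)+O(\delta^5),\label{eq:G}\\
G(\xi,\omega_1,\omega_2)=-\xi^2(\xi+9)+\theta(4\omega_1+5\omega_2+27).\nonumber
\end{gather}
For $s=1$ the same expansion holds with $\omega_1=-9$. Since $\theta<\frac14$, we have
\begin{align*}
G(\xi,\xi,\xi)&\le-\tfrac94(\xi+9)+9\theta(\xi+3)<0&&(\xi\ge\tfrac32),\\
G(\xi,\xi,\xi)&\ge\theta\xi^2-9\theta|\xi+3|>0&&(\xi\le-9-\theta),\\
G(\xi,-\theta,-\theta)&\ge-\theta^2(9+\theta)+\theta(27-9\theta)>0&&(|\xi|\le\theta),\\
G(\xi,-9,\tfrac32)&\le-\tfrac32\theta&&(\xi\ge-9).
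\end{align*}
The last two lines give (c) and (d). For all $s$ and $|z|\le\frac12$ we also have
\[
\Phi(z,z,z,z)=-\frac{\kappa z^3}{(1-r^2z^2)(1+rz^2)}+O(\delta z^2+\delta^2|z|+\delta^3).
\]
This has the sign of $-z$ when $|z|\ge L\delta$, for some $L$ depending only on $r$. For $|z|\le L\delta$ we use the first two inequalities for $G$. This proves (a) and (b).

The principal force on a pusher whose domino is at $\delta\omega$ equals
\[
\delta\Big(\frac{9+\beta}{1+rz}-\frac\beta{1-rz}+\omega+O(\delta)\Big).
\]
At $z=-\frac12$, $\omega=-9-\theta$, the bracket is at least $\frac92r-\theta-O(\delta)$. At $z=\frac12$, $\omega=-9$, it is at most $9/(1+r/2)-9+O(\delta)$. This proves (e).\epf

\begin{lem}\label{lem:contr}
Fix the core and anchor coordinates at their values in a state with placed anchors. Consider a positive chain, either finite or continued indefinitely to the left. Take two assignments of its coordinates, both with values in $[-(9+\theta)\delta,-9\delta]$ or both with values in $[\theta\delta,\frac32\delta]$, for which all principal forces are $O(\eta^{1/4})$. If corresponding principal forces differ by at most $E$, then corresponding coordinates differ by at most $CE$.
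\end{lem}
\pf The principal force on a domino row is $r(y-x)+O(\delta^3)+O(\eta^{1/4})$, where $x,y$ are the two coordinates of the domino. Hence $|x-y|\le\delta^2$ in both assignments, and on the segment between them. On this segment the partial derivatives of the force with respect to $y,y_1,y_2$ are nonnegative. The expansion behind~(\ref{eq:G}) shows that, with $\xi=x/\delta$, the sum of all four partial derivatives is at most
\[
\kappa\delta^2(-3\xi^2-18\xi+9\theta)+O(\delta^3)+O(\eta^{1/4})\le-d .
\]
Let $\Delta$ be the supremum of the coordinate differences. By the mean value theorem, each difference $\Delta_i$ satisfies $c_i|\Delta_i|\le(c_i-d)\Delta+E$, with $d\le c_i\le C$. Letting $|\Delta_i|$ approach $\Delta$, we get $d\Delta\le E$.\epf

\section{The initial phase}\label{sec:init}

A positive domino {\em stands} if it is $\ge-\theta\delta$. It has {\em fallen} if it lies in the interval $[-(9+\theta)\delta,-9\delta]$. For negative dominoes the signs are reversed. We show that the algorithm fits the core while all dominoes far from the beginning of their chain still stand.

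\begin{prop}\label{prop:init}
If $\mu$ is sufficiently small, there is a continuous linear functional $\ell$ with the following property. For $\ell(Z)>0$ and all sufficiently small $\rho$, some iterate started from~(\ref{eq:start}) is a state with $D(P||Q)<\eta$ in which
\begin{itemize}
\item the anchors are placed and all dominoes lie in $[-\frac12,\frac12]$,
\item for some $s_0$, all dominoes with $s>s_0$ stand,
\item the $u_i$ and $v_j$ are bounded away from $0$ and $1$.
\end{itemize}
Relabeling the components changes the sign of $\ell(Z)$. For independent uniform entries, $\ell(Z)\ne0$ almost surely.
\end{prop}
\pf {\em Linearization.} Put
\[
A_i=\log\frac{Q_-(i1)}{Q_-(i2)},\qquad B_j=\log\frac{Q_+(1j)}{Q_+(2j)},\qquad \Gamma_{ij}=\frac1{1+e^{-A_i-B_j}}.
\]
The algorithm is the map $f_\mu$ on bounded vectors $X=(A,B)$ given by
\begin{align*}
A_i'&=\logit\sum_jP(j|i)\Gamma_{ij},\\
B_j'&=\logit\sum_iP(i|j)\Gamma_{ij}-\logit\sum_{i,j'}P(ij')\Gamma_{ij'} .
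\end{align*}
Define $f_0$ by replacing the conditional laws by the normalized weights, and $P$ by $P_0$. We use the supremum norm. These maps fix $0$, and their first two derivatives are bounded on bounded sets, uniformly in $\mu$. As $\mu\to0$ we have $f_\mu\to f_0$ uniformly on bounded sets, and the derivatives $M_\mu$ at $0$ converge in norm to $M_0$.

The operator $M_0$ is block triangular for the order core, anchors, dominoes, pushers. The core block has eigenvalues $1+r$, $1$, $1-r$ and $0$. The anchor and pusher blocks are identities. The domino block has norm at most $1+r/(2+r)+O(\delta^2)<1+r$. So $1+r$ is a simple eigenvalue, and the rest of the spectrum lies in a smaller disc.

Such a splitting of the spectrum persists under small perturbations in norm, and the eigenvalue and its projection vary continuously~\cite[Section~IV.3]{kato}. For small $\mu$ we thus have $\Lambda_\mu\in(1,3)$, a vector $e_\mu$ and a functional $\ell_\mu$, all continuous at $\mu=0$, such that
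\begin{equation}\label{eq:power}
\Lambda_\mu^{-t}M_\mu^tX\to\ell_\mu(X)e_\mu\qquad(t\to\infty)
\end{equation}
uniformly in $\mu$ and in $\|X\|\le1$. Here $\ell_0(X)=(A_+-A_-+B_+-B_-)/4$, and $e_0$ has core entries $\pm1$.

Let $\ell(Z)$ be the value of $\ell_\mu$ at the vector with entries $Z_-(i1)-Z_-(i2)$ and $Z_+(1j)-Z_+(2j)$. It is a measurable function of the entries of $Z$ by~(\ref{eq:power}), and the coefficient of $Z_-(+\,1)$ is nonzero. This gives the last two assertions of the proposition. The vectors with constant $A$ and constant $B$ form an invariant subspace of $M_\mu$ with eigenvalues $1$ and $0$, so $\ell_\mu$ vanishes on them. Hence the normalization in~(\ref{eq:start}) is harmless: the initial vector is $\rho Y+O(\rho^2)$, with $\ell_\mu(Y)=\ell(Z)$.

\medskip\noindent{\em Escape from $0$.} We use Poincar\'e's classical parametrization of an unstable curve, and omit the subscript $\mu$. In the uniformly equivalent norm $|X|=\sup_t\Lambda^{-t}\|M^tX\|$, the map $f$ has Lipschitz constant at most $\Lambda(1+C\zeta)$ on the ball of radius $\zeta\le1$. If $\Lambda^t|X|$ is below a small constant, induction gives $|f^j(X)|\le2\Lambda^j|X|$ for $j\le t$. For two such points it follows that
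\begin{equation}\label{eq:lip}
\|f^t(X)-f^t(\hat X)\|\le C\Lambda^t\|X-\hat X\| .
\end{equation}
Consequently, for $0\le\alpha\le\alpha_0$ with $\alpha_0$ a small constant, consecutive terms of the sequence $f^t(\Lambda^{-t}\alpha e)$ differ by $O(\alpha^2\Lambda^{-t})$. The sequence has a limit $\Psi_\mu(\alpha)=\alpha e_\mu+O(\alpha^2)$, and $\Psi_\mu\to\Psi_0$ uniformly as $\mu\to0$.

Let $X_\rho=\rho Y+O(\rho^2)$ with $\ell_\mu(Y)>0$. Choose $t=t(\rho)$ such that $\alpha_\rho=\Lambda^t\rho\,\ell_\mu(Y)$ lies in $[\alpha_0/3,\alpha_0]$. Then
\begin{equation}\label{eq:shadow}
f^t(X_\rho)-\Psi_\mu(\alpha_\rho)\to0\qquad(\rho\to0).
\end{equation}
Indeed, by~(\ref{eq:power}), the vector $f^m(X_\rho)/(\rho\Lambda^m)$ is as close to $\ell_\mu(Y)e$ as we wish if $m$ is large and then $\rho$ is small. Now apply~(\ref{eq:lip}) to the remaining $t-m$ steps.

\medskip\noindent{\em The orbit for $\mu=0$.} By~(\ref{eq:shadow}), we can study $\Psi_0$ through any convenient $Y$. Take the entries $\pm1$ on the core, $\pm2h$ on the anchors and $0$ elsewhere. On the orbit of $\rho Y$ under $f_0$, symmetry of the core gives $\pi=\frac12$, $\sigma=\tau=\sqrt r/2$ and $x_\pm=y_\pm=\pm w$. The update is exactly $x'=x+(1-rx^2)F(x)$, which is nondecreasing in $x$. For the core it reads
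\[
w'=w\Big(1+\frac{r(1-w^2)}{1+rw^2}\Big),
\]
so $w$ increases to $1$. We claim that, for small $\rho$ and at all times $t$,
\begin{enumerate}
\item[1.] the positive anchors lie in $[hw,3hw]$,
\item[2.] all dominoes lie in $[-w/3,w/3]$,
\item[3.] the positive dominoes with $s>t$ are $\ge0$.
\end{enumerate}
These hold at $t=0$, and we check that they are preserved.

The anchor update is
\begin{equation}\label{eq:anch0}
x'=x+rw(h-wx)\frac{1-rx^2}{1-r^2w^2x^2}.
\end{equation}
The fraction decreases in $x^2$ and equals $1/(1+rw^2)$ at $x=w$. So $x=hw$ gives $x'\ge hw'$. At $x=3hw$ we have $x'\le x$ if $3w^2\ge1$, and otherwise $x'\le(3+r)hw\le3hw'$. This proves claim~1.

If a chain is $\le z=w/3$, the principal force at $z$ on any of its members is at most
\[
z\Big(r(1-w^2)-\frac{r^2z^2}{1+rz^2}+O(\delta)\Big)\le\frac{2zr(1-w^2)}{1+r}.
\]
The inequality holds for small $\delta$ because, after division by $z$ and without the term $O(\delta)$, it is strict for all $w\in[0,1]$. The total weight is at least $2$, so $x'\le w'/3$. The lower bound in claim~2 is proved in the same way. Finally, let $s\ge2$, and let domino $s$ and its neighbors be $\ge0$. By claim~1, its principal force at $0$ is at least $(\lambda_s+h)w\ge0$. This proves claim~3.

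By~(\ref{eq:shadow}), claims~1 and~2 hold on the orbit of $\Psi_0(\alpha)$ for $\alpha\in[\alpha_0/3,\alpha_0]$. Since the approximation is in supremum norm, claim~3 shows that at each point of this orbit the positive dominoes with sufficiently large $s$ are $\ge-\theta\delta/2$. The initial $w$ is bounded below. Hence $w\to1$ and, by~(\ref{eq:anch0}), the anchors tend to $\pm h$, uniformly in $\alpha$.

\medskip\noindent{\em Conclusion.} Fix $T$, depending on $\eta$, such that at $f_0^T(\Psi_0(\alpha))$ the anchors are within $\frac12\eta^{1/4}$ of $\pm h$, and the divergence from $P_0$ to the matrix with entries $(1\pm rw^2)/4$ is below $\eta/2$. For small $\mu$, and then small $\rho$, the iterate $f_\mu^{t(\rho)+T}(X_\rho)$ is as close to $f_0^T(\Psi_0(\alpha_\rho))$ as we wish. The three listed properties follow. Moreover, $|\log K_{ij}|$ is bounded there independently of $\mu$ and $\rho$. So $D(P||Q)=I(P)-\sum P(ij)\log K_{ij}<\eta$ by~(\ref{eq:I}).\epf

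From now on $\mu$ is fixed so that proposition~\ref{prop:init} holds. In particular, the infimum of $D(P||Q)$ is less than $\eta$.

\section{The best approximation}\label{sec:best}

A state is {\em at rest} if the anchors are placed, all dominoes have fallen, and all pushers lie in $[-\frac12,\frac12]$.

\begin{lem}\label{lem:unique}
All fixed points of the algorithm that are states at rest have the same coordinates.
\end{lem}
\pf We first show that all forces vanish at such a point. By~(\ref{eq:move}), a force can be nonzero only at an end of the interval $[-a,b]$ or $[-\ta,\tb]$, hence only in the core. Equation~(\ref{eq:cons}) reads
\[
r\sum_ip_i(x_i+a)^2F_i+r^2a^2\sum_jq_j(\tb-y_j)^2\tilde F_j=0 .
\]
The only possible nonzero terms come from row $+$, if $x_+=b$, and from column $-$, if $y_-=-\ta$. These equalities cannot both hold, since $K_{+-}>0$. So both forces vanish. A change of sign deals with row $-$ and column $+$.

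Now take two such points. Let $\Delta_c,\Delta_a,\Delta_d,\Delta_p$ be the suprema of the coordinate differences on the core, anchors, dominoes and pushers, and let $\Delta$ be their maximum. On the segment between the two coordinate vectors, all $K_{ij}$ are bounded below.

Consider the three equations~(\ref{eq:norm}) and the equation $F_+=0$. Their Jacobian in the four core variables is invertible for $\mu=0$ and $x_\pm=y_\pm=\pm1$. Indeed, (\ref{eq:norm}) then leaves the line $x_\pm=y_\pm=\pm w$, on which $F_+=rw(1-w^2)/(1-r^2w^4)$ has a simple zero at $w=1$. The other variables enter with total weight $O(\mu)$. Therefore $\Delta_c\le C\sqrt\eta\,\Delta$.

The force on an anchor or a pusher has derivative at most $-c<0$ in its own coordinate. Using this, and lemma~\ref{lem:contr} for the dominoes, we get
\begin{gather*}
\Delta_a\le C(\Delta_c+\mu\Delta),\qquad \Delta_d\le C(\Delta_c+\Delta_a+\mu\Delta),\\
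\Delta_p\le C(\Delta_c+\Delta_d+\mu\Delta).
\end{gather*}
Altogether $\Delta\le C\sqrt\eta\,\Delta$, so $\Delta=0$.\epf

\begin{prop}\label{prop:best}
The minimum of $D(P||Q)$ is attained, and the optimal product $Q^*$ is unique. Up to relabeling, the minimizers are the states with one fixed coordinate vector $(x^*,y^*)$ and with $(a,b)$ in the rectangle
\[
\mathcal R=\Big[-x_-^*,\ \frac1{ry_+^*}\Big]\times\Big[x_+^*,\ -\frac1{ry_-^*}\Big].
\]
\end{prop}
\pf After one step of the algorithm and a relabeling, a minimizing sequence eventually consists of states. Along a subsequence all $u_i$ and $v_j$ converge. The limit is balanced by dominated convergence, and it is a minimizer by Fatou's lemma. By~(\ref{eq:gain}), every minimizer is a fixed point, and hence a state up to relabeling. We show that it is at rest.

Varying row $i$ of $Q_-$ with its sum fixed, we see that $x_i$ maximizes on $[-a,b]$ the concave function $\sum_jP(j|i)\log(1+rzy_j)$, whose derivative is $rF_i(z)$. By~(\ref{eq:anchor}), the anchors are placed.

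Let $z$ be the largest coordinate in a positive chain, attained say by row $i$. Suppose that $z>\frac12$. Optimality gives $F_i(z)\ge0$. On the other hand,
\[
\psi(z,y)=y-\frac{rzy^2}{1+rzy}\le y .
\]
So the anchor contributes at most $O(\delta)$ to the principal force, and the nonprincipal entries contribute at most $O(\mu)$ to the force. By the same formula and the convexity of the reciprocal, the core contributes at most $-rz+O(\delta)+O(\sqrt\eta)$. The dominoes contribute at most $rz/(1+rz^2)+O(\delta^2)$. The sum is negative, a contradiction.

Thus $z\le\frac12$, and in the same way the smallest coordinate is $\ge-\frac12$. All forces in the chain now vanish. Parts (a) and (b) of lemma~\ref{lem:sign} confine the chain to $[-(9+\theta)\delta,\frac32\delta]$. Part (d), applied to the larger coordinate of dominoes $1,2,\dots$ in turn, shows that they have all fallen. Part (e) confines the pushers to $[-\frac12,\frac12]$.

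Lemma~\ref{lem:unique} now gives uniqueness of the coordinates, and hence of $Q^*$. The extreme coordinates are those of the core. So the conditions $-a\le x_i^*\le b$ and $-\ta\le y^*_j\le\tb$ say exactly that $(a,b)\in\mathcal R$. Each such pair defines a factorization of $Q^*$, through $\sigma=1/(a+b)$, $\pi=a\sigma$ and $\tau=r\pi(1-\pi)/\sigma$.\epf

\section{Convergence properties}\label{sec:conv}

Fix a trajectory as in proposition~\ref{prop:init}. In this section constants may depend on $P$ and on the trajectory, but not on the time $t$, the stage $n$ or the position $s$.

\begin{lem}\label{lem:time}
There is $C$ such that for $t\ge C$ the iterates are states with placed anchors, and the following holds.
\begin{enumerate}
\item[(a)] All positive dominoes lie in $[-(9+\theta)\delta,\frac32\delta]$.
\item[(b)] Domino $s$ stands if $s>t+C$, and has fallen if $t\ge Cs$.
\item[(c)] On the core and the pushers, $u_i$, $1-u_i$, $v_j$ and $1-v_j$ are at least $e^{-Ct}$.
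\item[(d)] All positive pushers are $\ge-\frac12$. Those of stage $n$ are $\le\frac12$ if $t\ge CN_n$.
\end{enumerate}
\end{lem}
\pf We combine lemmas~\ref{lem:comp} and~\ref{lem:sign}, with $\eta$ so small that the error term in the former is below $r\gamma/10$. By parts (a) and (b) of lemma~\ref{lem:sign}, the bounds $\pm\frac12$ on a chain improve by $r\gamma/10$ per step until they reach the asserted values, and these are then preserved. This proves (a).

By lemma~\ref{lem:sign}(c), a standing domino with $s\geq2$ and standing neighbors still stands one step later. By lemma~\ref{lem:sign}(d), once domino $s-1$ has fallen for good, domino $s$ does so within a bounded number of steps. The first domino needs no predecessor. This proves (b).

Since $K_{ij}$ is bounded above, (\ref{eq:u}) gives $u_i'\ge c\,u_i\sum_jP(j|i)v_j$. For a core row, the sum is bounded below by the contribution of column $+$. For a pusher, it is bounded below by the contribution of its domino. The same reasoning applies to $1-u_i$, which proves (c).

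Consider a positive pusher row whose domino has fallen for good. As long as $x_i>\frac12$, we have $F_i\le F_i(\frac12)\le-\gamma$. By~(\ref{eq:mult}), $1-u_i$ is then multiplied by at least $1+r\gamma$ in each step. By (b) and (c), this must stop by time $O(N_n)$. Afterwards lemma~\ref{lem:comp} keeps $x_i\le\frac12$. The same argument, applied to $u_i$ from the time at which (a) holds, gives $x_i\ge-\frac12$ after a bounded time.\epf

\begin{prop}\label{prop:prod}
Each coordinate of the iterates converges to its value in $(x^*,y^*)$. Moreover $Q^t\to Q^*$ and $D(P||Q^t)\to D(P||Q^*)$.
\end{prop}
\pf By lemma~\ref{lem:time}, any entrywise limit point of $(u^t,v^t)$ is a state at rest. The update~(\ref{eq:u}) is continuous there by dominated convergence, and $g_t\to0$. So the limit point is a fixed point, and by lemma~\ref{lem:unique} it has coordinates $(x^*,y^*)$. This gives the first assertion, and with it $Q^t\to Q^*$.

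From~(\ref{eq:alg}) we get $Q^{t+1}(ij)\ge\sum_l\bP^t(ilj)^2\ge P(ij)^2/2$. Also $Q^t(ij)\le1$, and $P$ has finite entropy. The divergences therefore converge by dominated convergence.\epf

It remains to follow the pair $(a,b)$. We do so during long periods in which the algorithm hardly moves. The interval $[N_{n-1}^2,N_n/2)$ is the disjoint union of $\nu_n^{-4}$ intervals of the form $[t,t/\nu_n^2)$. For large $n$ the total gain on it is at most $\eta\le1$. Hence on one of these intervals, $J_n=[t_n,t_n/\nu_n^2)$, the total gain is at most $\nu_n^4$. By~(\ref{eq:step}),
\begin{equation}\label{eq:calm}
\sum_ip_i|u_i'-u_i|+\sum_jq_j|v_j'-v_j|\le2\nu_n^2\qquad(t\in J_n).
\end{equation}
For large $n$, all pushers of stages before $n$ lie in $[-\frac12,\frac12]$ during $J_n$.

\begin{lem}\label{lem:last}
There are $x^\circ,y^\circ\in[\theta\delta,\frac32\delta]$ such that the coordinates of the last positive domino of stage $n$ tend to $(x^\circ,y^\circ)$ as $n\to\infty$, uniformly for $t\in J_n$.
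\end{lem}
\pf Fix $m\ge0$. For large $n$, domino $N_n-m$ and its neighbors stand during $J_n$. Its mass is a fixed multiple of $2^{-n}$, so its forces tend to zero by~(\ref{eq:calm}) and~(\ref{eq:move}). By lemma~\ref{lem:sign}(c), applied to its smaller coordinate, it is eventually $\ge\theta\delta$.

Take any sequence of stages tending to infinity, with times in the corresponding intervals. Along a subsequence, the coordinates of domino $N_n-m$ converge for every $m$. The limit is a chain, infinite to the left, with values in $[\theta\delta,\frac32\delta]$. Its principal forces vanish when the core and the anchors have their coordinates from $(x^*,y^*)$. By lemma~\ref{lem:contr} there is only one such chain.\epf

\begin{prop}\label{prop:all}
Every point of $\mathcal R$ is a limit point of $(a^t,b^t)$.
\end{prop}
\pf It suffices to treat an interior point $(\bar a,\bar b)$. We assign the following {\em targets} to the four kinds of pushers.
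\[
\begin{array}{c|c|c|c}
\text{positive row}&\text{negative row}&\text{positive column}&\text{negative column}\\ \hline
\bar b&-\bar a&1/(r\bar a)&-1/(r\bar b)
\end{array}
\]
With the limiting coordinates of proposition~\ref{prop:prod} and lemma~\ref{lem:last}, the principal force on a positive pusher row is the strictly decreasing function
\[
z\mapsto\delta(9+\beta)\psi(z,y^*_+)+\delta\beta\,\psi(z,y_-^*)+\psi(z,y^\circ).
\]
It vanishes at $\bar b$ for
\[
\beta=\frac{9\psi(\bar b,y_+^*)+\psi(\bar b,y^\circ)/\delta}{-\psi(\bar b,y_+^*)-\psi(\bar b,y_-^*)} .
\]
The numerator lies in $(0,11]$. The denominator increases with $\bar b$, and at $\frac12$ it already equals $r/(1-r^2/4)+O(\sqrt\eta)\ge r$. So $\beta\in(0,11/r]$. The other three kinds are treated alike. By density there is a sequence of stages $n\to\infty$ whose four parameters converge to the values so obtained. We restrict $n$ to this sequence.

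Fix $\zeta>0$ with $\bar b-2\zeta>x_+^*$. Constants may now also depend on $\zeta$, $\bar a$ and $\bar b$. We claim that for large $n$
\begin{equation}\label{eq:claim}
b^t>\bar b-\zeta\qquad\text{for all }t\in J_n .
\end{equation}
Consider a time in $J_n$ at which $b\le\bar b-\zeta$. The {\em exceptional rows} are the core row $+$ and the positive pusher rows of stages $\ge n$. The {\em exceptional columns} are the negative pusher columns of stages $>n$, together with that of stage $n$ if its coordinate is $\le-1/(r\bar b)$. All other rows and columns are {\em ordinary}.

An ordinary row has $x_i\le\frac12$ by lemma~\ref{lem:time}, so $b-x_i\ge c>0$. For large $n$ an ordinary column has $y_j>-1/(r\bar b)$, so $y_j+\ta\ge c>0$. By~(\ref{eq:move}), we therefore have $\sum_jP(ij)R_{ij}=O(p_i|u_i'-u_i|)$ for ordinary rows and $\sum_iP(ij)S_{ij}=O(q_j|v_j'-v_j|)$ for ordinary columns. Equations~(\ref{eq:cons}) and~(\ref{eq:calm}) give
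\begin{equation}\label{eq:exc}
\sum_{i\text{ exc.}}\sum_jP(ij)R_{ij}+\sum_{j\text{ exc.}}\sum_iP(ij)S_{ij}=O(\nu_n^2).
\end{equation}

If row $i$ is ordinary, then $K_{ij}\ge\min(1+x_i/a,\,1-x_i/b)\ge c(x_i+a)$, and so $R_{ij}$ is bounded. Likewise $S_{ij}$ is bounded if column $j$ is ordinary. The sum $R_{ij}+S_{ij}$ is always bounded. Hence both terms are bounded as soon as one index is ordinary.

Now consider the terms of~(\ref{eq:exc}) that belong to exceptional pushers. If the other index is ordinary, the factor $R_{ij}$ or $S_{ij}$ is bounded. If it is also an exceptional pusher, the two factors occur together and their sum is bounded. If it is the core row $+$, then $S_{+j}\ge0$. Apart from the principal entries of stage $n$, the entries concerned have total mass $O(\nu_n^2)$. They therefore contribute at least $-O(\nu_n^2)$.

The positive pusher row of stage $n$ lies in $[-\frac12,\bar b-\zeta]$, at a fixed distance below its target. Its principal entries thus contribute at least $c\nu_n$. The negative pusher column of stage $n$, if it is exceptional, lies at or below its target. Its principal entries thus contribute at least $-o(\nu_n)$. The only remaining part of~(\ref{eq:exc}) is $rp_+(x_++a)^2F_+$. We conclude that $F_+\le-c\nu_n$, and by~(\ref{eq:mult})
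\begin{equation}\label{eq:wake}
1-u_+'\ge(1+c\nu_n)(1-u_+).
\end{equation}

Together with~(\ref{eq:calm}) this gives $\sigma(b-x_+)=1-u_+=O(\nu_n)$, so that in fact $b<\bar b-2\zeta$. Thus $b^t$ avoids the interval $[\bar b-2\zeta,\bar b-\zeta]$ during $J_n$. Its steps there are $O(\nu_n^2)$, so it cannot cross this interval. Hence, if~(\ref{eq:claim}) fails at one time, then~(\ref{eq:wake}) holds throughout $J_n$. With lemma~\ref{lem:time}(c) we obtain
\[
1\ge e^{-Ct_n}(1+c\nu_n)^{t_n(\nu_n^{-2}-1)},
\]
which is false for large $n$. This proves~(\ref{eq:claim}).

By change of sign and transposition we get in the same way, for small $\zeta$ and large $n$,
\[
a^t>\bar a-\zeta,\qquad \frac1{rb^t}>\frac1{r\bar b}-\zeta,\qquad\frac1{ra^t}>\frac1{r\bar a}-\zeta\qquad(t\in J_n).
\]
Since $\zeta$ is arbitrary, $(a^{t_n},b^{t_n})\to(\bar a,\bar b)$.\epf

\noindent{\bf Proof of theorem~\ref{thm:main}.} We may take $\eta<\eps I(P_0)/2$. Part (i) then follows from proposition~\ref{prop:best} and~(\ref{eq:I}). After relabeling we may assume that $\ell(Z)>0$. Part (ii) is proposition~\ref{prop:prod}, which also shows that every limit point is an optimal state. For states, entrywise convergence of $(u,v)$ is equivalent to $\ell^1$ convergence of the factors. So proposition~\ref{prop:all} gives (iii).

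The weight $\pi$ is bounded away from $0$ and $1$ on states. The rectangle $\mathcal R$ is within $O(\sqrt\eta)$ of $[1,1/r]^2$. On it, $\pi=a/(a+b)$ ranges from $r/(1+r)+O(\sqrt\eta)<\eps$ to $1/(1+r)+O(\sqrt\eta)>1-\eps$. This gives (iv). The assertion on random $Z$ is part of proposition~\ref{prop:init}.\epf

\section{Relation with the finite problem}\label{sec:finite}

By~(\ref{eq:gain}), the squared step lengths of the algorithm sum to at most $2D(P||Q^0)$, whatever the size of $P$. The convergence argument of~\cite{fs} would be complete if the step lengths themselves obeyed a bound of this kind. Theorem~\ref{thm:main} excludes this even for finite matrices.

\begin{cor}
For every $\eps\in(0,\frac12)$ and every integer $L\geq1$ there are a finite, strictly positive probability matrix $P$ and a positive initial factorization of inner size two, with $D(P||Q^0)<\eps$, for which $\pi^t$ passes at least $L$ times from below $\eps$ to above $1-\eps$. In particular,
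\[
\sum_t\|\bQ^{t+1}-\bQ^t\|_1\ge2L(1-2\eps).
\]
\end{cor}
\pf Take a trajectory from theorem~\ref{thm:main}, and restart it at an iterate with divergence below $\eps$. It makes $L$ such passages within some finite time $T$. Restrict $P$ and the new initial factors to the first $n$ row indices $i$ and column indices $j$, and normalize. As $n\to\infty$, the initial divergence converges to that of the infinite problem. By induction and dominated convergence in~(\ref{eq:alg}), so do the iterates up to time $T$. The finitely many strict inequalities involved therefore hold for large $n$.\epf

\begin{remark}
{\em The corollary is qualitative. The chain lengths $N_n$ grow very fast, and we have not tried to find the smallest matrix that allows $L$ passages. All our results concern the simultaneous update~(\ref{eq:alg}). We make no claim about the variant in which the two factors are updated one after the other.}
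\end{remark}

\begin{thebibliography}{99}
\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, {\em SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{boyles} R.A. Boyles, On the convergence of the EM algorithm, {\em J. Roy. Statist. Soc. B} 45 (1983), 47--50.
\bibitem{ct} I. Csisz\'ar and G. Tusn\'ady, Information geometry and alternating minimization procedures, {\em Statistics \& Decisions}, Supplement 1 (1984), 205--237.
\bibitem{fs} L. Finesso and P. Spreij, Nonnegative matrix factorization and I-divergence alternating minimization, {\em Linear Algebra Appl.} 416 (2006), 270--287.
\bibitem{hofmann} T. Hofmann, Probabilistic latent semantic analysis, {\em Proc. Uncertainty in Artificial Intelligence} (1999), 289--296.
\bibitem{hundal} H.S. Hundal, An alternating projection that does not converge in norm, {\em Nonlinear Anal.} 57 (2004), 35--61.
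\bibitem{kato} T. Kato, {\em Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{keener} J.P. Keener, Propagation and its failure in coupled systems of discrete excitable cells, {\em SIAM J. Appl. Math.} 47 (1987), 556--572.
\bibitem{krs} K. Kubjas, E. Robeva and B. Sturmfels, Fixed points of the EM algorithm and nonnegative rank boundaries, {\em Ann. Statist.} 43 (2015), 422--461.
\bibitem{ls} D.D. Lee and H.S. Seung, Learning the parts of objects by non-negative matrix factorization, {\em Nature} 401 (1999), 788--791.
\bibitem{msv} D. Mond, J. Smith and D. van Straten, Stochastic factorizations, sandwiched simplices and the topology of the space of explanations, {\em Proc. R. Soc. Lond. A} 459 (2003), 2821--2845.
\bibitem{noll} D. Noll, Convergence of the EM algorithm via proximal techniques, preprint.
\bibitem{vaida} F. Vaida, Parameter convergence for EM and MM algorithms, {\em Statist. Sinica} 15 (2005), 831--840.
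\bibitem{whitehead} L.A. Whitehead, Domino ``chain reaction'', {\em Amer. J. Phys.} 51 (1983), 182.
\bibitem{wu} C.F.J. Wu, On the convergence properties of the EM algorithm, {\em Ann. Statist.} 11 (1983), 95--103.
\end{thebibliography}

\end{document}
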